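# Dimension-Free Dynamic Pricing by Exploring Only the Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices $d$ goods for $T$ rounds against adversarially changing demand and observes the quantities sold. Known regret bounds for this problem grow with $d$ unless demand has low rank. We show that for linear demand the minimax regret is $\widetilde\Theta(\min\{d\sqrt T,\;T^{2/3}+\alpha T\})$. Here $\alpha$ measures the asymmetry of the cross-price effects, and it vanishes when buyers maximize a quasi-linear utility. For such buyers and arbitrary concave Lipschitz profits, the optimal dimension-free regret is $\Theta(T^{3/4})$. Our dimension-free algorithms reverse the scale–direction reduction for comparator-adaptive convex bandits: they randomize a single number, which multiplies all markups at once.

## 1 Introduction

A grocer who sets thousands of prices each morning can read the day's results in two ways. She can count the money, which gives her one number. Or she can count what left the shelves, which gives her one number per item. Neither count tells her what would have sold at other prices, and tomorrow's customers may not resemble today's. Does she need more days to find good prices when her store is larger?

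Formally, in round $t=1,\dots,T$ a seller posts a vector $w_t\in\mathcal W\subseteq\mathbb R^d$ of *markups*, that is, prices minus unit costs. She observes a bundle $x_t\in\mathbb R^d$ with mean $D_t(w_t)$, where the demand function $D_t$ is chosen by an adversary. Her loss is the negative expected profit, and her regret against a comparator $u\in\mathcal W$ is
$$\mathcal R_T(u)=\sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big),\qquad \ell_t(w)=-\langle w,D_t(w)\rangle .$$

Mueller, Syrgkanis and Taddy [19] studied this problem for linear demand $D_t(w)=b_t-B_tw$, seeking regret that does not grow with the number of goods. Treating it as a convex bandit problem gives $O(\sqrt d\,T^{3/4})$. They removed $d$ by assuming that demand is governed by $r\ll d$ product features. Their bound is $O(\sqrt r\,T^{3/4})$ for known features. For unknown features it is $O(QrT^{3/4})$, where $Q$ depends on the noise and on the singular values of the averaged demands. Their work leaves two questions open. Is dimension-free regret possible without low rank? And what is the optimal regret?

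**Table 1.** Our results up to constant factors, for $d\ge2$, $\mathcal W$ the unit ball and $L=1$ (see Section 2). The last row assumes $1\le\beta\le T^{1/4}$ and $\|u\|\le2/3$.

| Demand (concave profit) | Upper bound | Lower bound |
|---|---|---|
| Linear, symmetric (Section 3) | $\min\{d\sqrt{T\ln 3T},\,T^{2/3}\}$ | $\min\{d\sqrt T,\,T^{2/3}\}$ |
| Linear, asymmetry $\alpha\le 1$ (Section 3) | $\min\{d\sqrt{T\ln 3T},\,T^{2/3}+\alpha T\}$ | $\min\{d\sqrt T,\,T^{2/3}+\alpha T\}$ |
| Integrable (Section 4) | $T^{3/4}$ | $\min\{d\sqrt T,\,T^{3/4}\}$ |
| Integrable, $\beta$-smooth profit (Section 4) | $\beta^{1/3}T^{2/3}$ | $\min\{d\sqrt T,\,\beta^{1/3}T^{2/3}\}$ |

We answer both questions (Table 1). Without a rank assumption, dimension-free regret is governed by the *symmetry* of $B_t$. Symmetry holds whenever buyers maximize value minus payment, because demand is then *integrable*: it is the negative gradient of the buyers' surplus. For integrable demand we can also drop linearity, and we find the optimal dimension-free rate for general concave profits.

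Improvements in bandit convex optimization cannot yield these results. Every algorithm that looks only at its profits suffers linear regret once $d\ge\sqrt T$, even on symmetric linear demand (Corollary 1).

**Techniques.** We start from the work of van der Hoeven, Cutkosky and Luo [12], who build on [5] and play a scale times a direction. They note that for linear losses a bandit observation gives full information about the scale, so only the direction has to be explored. For convex losses with a known value at the origin, they smooth at a radius proportional to the scale and charge the bias to the learner through a regularizer.

In pricing, the value at the origin is known, since selling at cost earns nothing. But the two factors exchange roles. If $\phi_t$ is the buyers' surplus, the observed bundle estimates $-\nabla\phi_t$ in *every direction*, and the loss is the derivative of $\phi_t$ with respect to the *scale*:
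$$\ell_t(w)=\frac{\partial}{\partial v}\phi_t(vw)\Big|_{v=1}.$$
So only the scale has to be explored, and the scale is one-dimensional. The regularizers of [12] pay for this exploration. Our lower bounds show that its cost is unavoidable: they hide a profitable direction that becomes visible only at unprofitable scales.

**Related work.** General convex bandit algorithms achieve $\mathrm{poly}(d)\sqrt T$ regret up to logarithms [3, 17], and the simpler method of Flaxman et al. [9] has been applied to revealed preferences in [8, 19]. Roth et al. [21, 22] use the purchased bundle as a gradient in order to induce a target bundle in a stationary market. For stationary demand with strongly concave revenue, $\mathrm{poly}(d)\sqrt T$ regret is known even under inventory constraints [18]. All of these guarantees depend polynomially on the dimension or the rank.

It is an old observation that a symmetric Jacobian lets one perturbation reveal a whole gradient. It underlies the Ramsey rule in taxation [20], implicit differentiation by perturbation [7], equilibrium propagation [23], and first-order methods for bilevel problems and Stackelberg games [11, 16]. Those methods query one fixed system several times, whereas we see each market once and pay for each query. Hu et al. [13] obtained the exponents $3/4$ and $2/3$ as limits for an abstract biased gradient oracle. Our lower bounds hold for all pricing algorithms. They combine uninformative prices [1, 14] with a hypercube of instances [24] and a score argument of van Trees type [4, 10].

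## 2 Preliminaries

**Notation and definitions.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the unit ball. A differentiable $f$ is $\beta$-smooth if $f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\frac\beta2\|w'-w\|^2$ on its domain. The symbol $\partial f(w)$ stands for any subgradient. Tildes hide logarithms of $T$ and $L$, and $\mathbb E_t$ is the expectation given everything before round $t$.

### 2.1 Dynamic Pricing

The set $\mathcal W\subseteq\mathbb B$ is closed and convex and contains $0$. The functions $D_1,\dots,D_T$ are fixed in advance. Given the past and $w_t$, the bundle $x_t$ has mean $D_t(w_t)$ and satisfies $\|x_t\|\le L$. Each $\ell_t$ is convex and $L$-Lipschitz on $\mathcal W$. As in [19], we place no sign restrictions on markups or quantities. Note that $\ell_t(0)=0$.

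A domain of radius $R$ is handled by rescaling, which replaces $L$ with $RL$. In an application $RL$ may grow with $d$, but it is also the natural bound on one round's profit.

Demand is **linear with asymmetry $\alpha$** if $D_t(w)=b_t-B_tw$ with $B_t+B_t^\top\succeq0$ and $\|B_t-B_t^\top\|\le\alpha$. It has **rank $r$** if one $r$-dimensional subspace contains every $b_t$ and all rows and columns of every $B_t$.

Demand is **integrable** if $D_t=-\nabla\phi_t$, where $\phi_t$ is convex on $\mathcal W$ and continuously differentiable near it. To see where this comes from, let $p_0$ be the vector of costs and let a buyer with a random valuation $U$ maximize $U(x)-\langle p_0+w,x\rangle$. The maximum is convex in $w$, and minus the chosen bundle is a subgradient. The expected maximum therefore serves as $\phi_t$ whenever it is differentiable, as it is when ties have probability zero. Linear demand with $\alpha=0$ is integrable.

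### 2.2 The Full-Information Subroutine

Our two reductions play $w_t=v_tz_t$. The scale $v_t$ is random, and $z_t$ comes from an algorithm $\mathcal A$ with the following interface.

> **Interface 1: Online Linear Optimization**
>
> **Input:** a closed convex set $\mathcal Z\subseteq\mathbb B$ containing $0$, and numbers $G,V$.
>
> In round $t$, output $z_t\in\mathcal Z$ and receive $g_t$, where $\|g_t\|\le G$ and $\sum_t\mathbb E\|g_t\|^2\le V$.
>
> **Ensure:** $\mathbb E\sum_t\langle g_t,z_t-u\rangle\le\rho(u)$ for all $u\in\mathcal Z$.

We use two implementations. Online Gradient Descent (OGD), started at $0$ with step size $V^{-1/2}$, has $\rho(u)=\sqrt V$ [25]. The comparator-adaptive algorithm (CA) of Cutkosky and Orabona [5] has regret $\widetilde O\big(1+\|u\|(G+(\sum_t\|g_t\|^2)^{1/2})\big)$ on every sequence. By Jensen's inequality it has $\rho(u)=\widetilde O(1+\|u\|(G+\sqrt V))$. Both take $O(d)$ time and one projection per round.

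## 3 Pricing with Linear Demand

### 3.1 Many Goods

The gradient of the loss is $-b_t+(B_t+B_t^\top)z$. It appears to require knowledge of $d^2$ cross-price effects, but
$$D_t(0)-2D_t(z)=\nabla\ell_t(z)+(B_t-B_t^\top)z. \tag{1}$$
For symmetric $B_t$, two scales on the same ray therefore determine the gradient. We can observe only one of them, so we choose at random.

> **Algorithm 1: Scale Exploration for Linear Demand**
>
> **Input:** $\gamma\in(0,\frac12]$ and $\mathcal A$ with $\mathcal Z=\mathcal W$, $G=2L/\gamma$, $V=5L^2T/\gamma$. In each round:
> 1. Get $z_t$ from $\mathcal A$.
> 2. Set $v_t=0$ with probability $\gamma$, and $v_t=1$ otherwise.
> 3. Post $w_t=v_tz_t$ and observe $x_t$.
> 4. Send $g_t=x_t/\gamma$ to $\mathcal A$ if $v_t=0$, and $g_t=-2x_t/(1-\gamma)$ otherwise.

**Theorem 1.** *Suppose demand is linear with asymmetry $\alpha$, and let $\gamma=\frac12T^{-1/3}$. For all $u\in\mathcal W$, Algorithm 1 with OGD satisfies*
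$$\mathbb E[\mathcal R_T(u)]\le4LT^{2/3}+\alpha T.$$
*With CA it satisfies $\mathbb E[\mathcal R_T(u)]\le\widetilde O(1+\|u\|LT^{2/3})+\alpha\|u\|T$.*

The algorithm does not need to know $\alpha$. The proofs for this section are in Appendix A.

### 3.2 Few Goods

For small $d$ it is better to explore all directions. The loss has order $d^2$ coefficients, but the bundle is linear in only $d+1$ features. Combining this with exponential weights, as is standard for linear bandits [2, 6], gives the next bound. This algorithm is not computationally efficient.

**Theorem 2.** *There is an algorithm that, for linear demand with any asymmetry and all $u\in\mathcal W$, satisfies*
$$\mathbb E[\mathcal R_T(u)]\le7Ld\sqrt{T\ln(3T)}.$$

### 3.3 Lower Bounds

The better of these two algorithms is optimal up to the factor $\sqrt{\ln(3T)}$.

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $\mathcal W=\mathbb B$, $L=1$, $d\ge2$, $T\ge1$ and $\alpha\in[0,1]$. For every algorithm there are a linear demand with asymmetry $\alpha$ and a comparator $u\in\mathbb B$ such that*
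$$\mathbb E[\mathcal R_T(u)]\ge c\min\{d\sqrt T,\;T^{2/3}+\alpha T\}.$$
*The demand is the same in every round, and the noise is additive and i.i.d.*

The same constructions show that observing bundles is essential, and that low rank is of limited use when the features are unknown.

**Corollary 1.** *In the setting of Theorem 3:*

*(a) An algorithm that observes only the profits $\langle w_t,x_t\rangle$ has worst-case regret $\Omega(\min\{d\sqrt T,T\})$, even for $\alpha=0$.*

*(b) On demand of rank two with an unknown subspace, every algorithm has worst-case regret $\Omega(\min\{d\sqrt T,T^{2/3}\})$ for $\alpha=0$, and $\Omega(\min\{d\sqrt T,T^{3/4}\})$ for $\alpha=1$.*

In particular, no dimension-free bound for the asymmetric latent model of [19] can have an exponent below $3/4$.

## 4 Pricing with Concave Profits

For nonlinear demand, sales at cost say little about sales near $z$, so the two scales must be close together. Fix $\delta\in(0,\frac12]$, let $\mathcal Z=\mathcal W/(1+\delta)$, and smooth the loss *along rays only*:
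$$\ell_t^\delta(z)=\frac1{2\delta}\int_{1-\delta}^{1+\delta}\frac{\ell_t(vz)}{v}\,dv,\qquad z\in\mathcal Z.$$
This function is convex, since it is a positive combination of convex functions. Although the smoothing is one-dimensional, it gives access to the entire gradient.

**Lemma 1.** *If demand is integrable, then $\ell_t^\delta(z)=\frac{1}{2\delta}\big(\phi_t((1+\delta)z)-\phi_t((1-\delta)z)\big)$. For a uniform sign $\sigma$ and $v=1+\delta\sigma$,*
$$\nabla\ell_t^\delta(z)=\mathbb E\Big[-\frac{\sigma v}{\delta}D_t(vz)\Big].$$

The resulting estimator has norm $O(L/\delta)$, compared with $O(dL/\delta)$ for the spherical estimator of [12]. The perturbation is proportional to $\|z\|$, so its bias can be absorbed by a regularizer $\psi$, as in that work.

> **Algorithm 2: Scale Exploration for Integrable Demand**
>
> **Input:** $\delta\in(0,\frac12]$, a convex $\psi$, and $\mathcal A$ with $\mathcal Z=\mathcal W/(1+\delta)$, $G=2L/\delta$, $V=G^2T$. In each round:
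> 1. Get $z_t$ from $\mathcal A$.
> 2. Draw a uniform sign $\sigma_t$ and set $v_t=1+\delta\sigma_t$.
> 3. Post $w_t=v_tz_t$ and observe $x_t$.
> 4. Send $g_t=-\frac{\sigma_tv_t}{\delta}x_t+\partial\psi(z_t)$ to $\mathcal A$.

The posted point lies in $\mathcal W$ because $\mathcal W$ is convex and contains $0$. No inscribed ball is needed. The next lemma shows that the cost of exploration is paid at the comparator. The proofs for this section are in Appendix B.

**Lemma 2.** *Suppose demand is integrable. With $\psi(z)=2\delta L\|z\|$, Algorithm 2 satisfies for all $u\in\mathcal W$*
$$\mathbb E[\mathcal R_T(u)]\le\rho\big(\tfrac{u}{1+\delta}\big)+3\delta L\|u\|T.$$
*If every $\ell_t$ is $\beta$-smooth and $4\beta\delta^3\le L$, then with $\psi(z)=\beta\delta^2\|z\|^2$ it satisfies for all $u\in\mathcal Z$*
$$\mathbb E[\mathcal R_T(u)]\le\rho(u)+2\beta\delta^2\|u\|^2T.$$

### 4.1 Upper Bounds

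It remains to choose $\delta$.

**Theorem 4.** *Suppose demand is integrable. Let $\delta=\frac12T^{-1/4}$ and $\psi(z)=2\delta L\|z\|$. For all $u\in\mathcal W$, Algorithm 2 with OGD satisfies*
$$\mathbb E[\mathcal R_T(u)]\le6LT^{3/4}.$$
*With CA the bound is $\widetilde O(1+\|u\|LT^{3/4})$.*

Smoothness recovers the rate for linear demand, provided the comparator leaves room to raise all markups.

**Theorem 5.** *Suppose also that every $\ell_t$ is $\beta$-smooth, with $\beta\ge L$. Let $\delta=\frac12(L/\beta)^{1/3}T^{-1/6}$ and $\psi(z)=\beta\delta^2\|z\|^2$. For all $u\in\mathcal W/(1+\delta)$, Algorithm 2 with OGD satisfies*
$$\mathbb E[\mathcal R_T(u)]\le5(\beta L^2)^{1/3}T^{2/3}.$$
*With CA the bound is $\widetilde O(1+\|u\|(\beta L^2)^{1/3}T^{2/3})$.*

### 4.2 Lower Bounds

In bandit convex optimization of fixed dimension, the rate $T^{3/4}$ reflects a weakness of one-point gradient estimates. Here it is the minimax rate as soon as $d\ge T^{1/4}$.

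**Theorem 6.** *There is a universal $c>0$ with the following property. Let $\mathcal W=\mathbb B$, $L=1$, $d\ge2$ and $1\le\beta\le T^{1/4}$. For every algorithm there are an integrable demand with $\beta$-smooth loss, the same in every round, and a comparator with $\|u\|\le\frac12$ such that*
$$\mathbb E[\mathcal R_T(u)]\ge c\min\{d\sqrt T,\;\beta^{1/3}T^{2/3}\}.$$
*Taking $\beta=T^{1/4}$ gives $c\min\{d\sqrt T,T^{3/4}\}$ in the setting of Theorem 4.*

## 5 Conclusion

We determined the minimax regret of adversarial pricing with linear demand up to a logarithmic factor, and the optimal dimension-free regret for concave profits up to a constant. Against utility-maximizing buyers in a large store, it is optimal to experiment with nothing but a common multiplier on the markups.

Several questions remain. For nonlinear demand, our bounds match only in high dimension, and we have not determined the dependence on $d$ below that range. Theorem 5 does not cover comparators on the boundary of $\mathcal W$, where the scale can be perturbed in only one direction. Finally, we would like an efficient algorithm with the guarantee of Theorem 2.

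## References

1. J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.
2. S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
3. S. Bubeck, Y. T. Lee and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
4. T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
5. A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
6. V. Dani, T. Hayes and S. Kakade. The price of bandit information for online optimization. *NIPS*, 2007.
7. J. Domke. Implicit differentiation by perturbation. *NIPS*, 2010.
8. J. Dong, A. Roth, Z. Schutzman, B. Waggoner and Z. S. Wu. Strategic classification from revealed preferences. *EC*, 2018.
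9. A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
10. R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
11. S.-H. Ho, A. Niu, E. Vitercik and K. Wang. First-order bilevel optimization for non-truthful auction design. arXiv:2610.40403, 2026.
12. D. van der Hoeven, A. Cutkosky and H. Luo. Comparator-adaptive convex bandits. *NeurIPS*, 2020.
13. X. Hu, Prashanth L. A., A. György and C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. *AISTATS*, 2016.
14. N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies. *Operations Research*, 2014.
15. J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
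16. J. Kwon, D. Kwon, S. Wright and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.
17. T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, 2020.
18. S. Miao and Y. Wang. Demand balancing in primal-dual optimization for blind network revenue management. arXiv:2404.04467, 2024.
19. J. Mueller, V. Syrgkanis and M. Taddy. Low-rank bandit methods for high-dimensional dynamic pricing. *NeurIPS*, 2019.
20. F. P. Ramsey. A contribution to the theory of taxation. *Economic Journal*, 1927.
21. A. Roth, A. Slivkins, J. Ullman and Z. S. Wu. Multidimensional dynamic pricing for welfare maximization. *EC*, 2017.
22. A. Roth, J. Ullman and Z. S. Wu. Watch and learn: optimizing from revealed preferences feedback. *STOC*, 2016.
23. B. Scellier and Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Frontiers in Computational Neuroscience*, 2017.
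24. O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
25. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Details from Section 3

**Proof of Theorem 1.** Since $\gamma\le\frac12$, we have $\|g_t\|\le2L/\gamma$ and
$$\mathbb E_t\|g_t\|^2\le L^2\Big(\frac1\gamma+\frac4{1-\gamma}\Big)\le\frac{5L^2}\gamma,$$
so Interface 1 applies. Moreover $\mathbb E_tg_t=D_t(0)-2D_t(z_t)$. By convexity, equation (1) and $\langle(B_t-B_t^\top)z_t,z_t\rangle=0$,
$$\ell_t(z_t)-\ell_t(u)\le\langle\mathbb E_tg_t,z_t-u\rangle+\langle(B_t-B_t^\top)z_t,u\rangle\le\langle\mathbb E_tg_t,z_t-u\rangle+\alpha\|u\|.$$
Because $\ell_t(0)=0$, we have $\mathbb E_t\ell_t(w_t)=(1-\gamma)\ell_t(z_t)$. Hence
$$\mathbb E[\mathcal R_T(u)]=(1-\gamma)\sum_t\mathbb E[\ell_t(z_t)-\ell_t(u)]-\gamma\sum_t\ell_t(u)\le\rho(u)+(\alpha+\gamma L)\|u\|T.$$
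Both claims follow from $\sqrt V=\sqrt{10}\,LT^{2/3}$, $G=4LT^{1/3}$ and $\gamma T=\frac12T^{2/3}$. ∎

**Proof of Theorem 2.** Let $\gamma=d\sqrt{2\ln(3T)/T}$. If $\gamma\ge1$, the trivial bound $2LT$ suffices, so assume $\gamma<1$.

Let $N\subseteq\mathcal W$ be a $1/T$-net of $\mathcal W$ with $|N|\le(3T)^d$. Put $f(w)=(1,w)$. All inverses below are taken on the span of $f(N)$, which has dimension $m\le2d$. For a distribution $p$ on $N$, let $\Sigma_p=\sum_wp(w)f(w)f(w)^\top$. By [15] there is a distribution $\mu$ on $N$ such that $\Sigma_\mu$ is invertible and $f(w)^\top\Sigma_\mu^{-1}f(w)\le m$ for all $w\in N$.

Let $\eta=\gamma/(Lm)$. The algorithm draws $w_t$ from $p_t=(1-\gamma)q_t+\gamma\mu$, where
$$q_t(w)\propto\exp\Big(-\eta\sum_{i<t}\hat\ell_i(w)\Big),\qquad\hat\ell_t(w)=-\langle w,x_t\rangle\,f(w_t)^\top\Sigma_{p_t}^{-1}f(w).$$
The estimator has three properties.

* Write $D_t(w)=M_tf(w)$. Then $\mathbb E_t[x_tf(w_t)^\top]=M_t\Sigma_{p_t}$, so $\mathbb E_t\hat\ell_t(w)=\ell_t(w)$ on $N$.
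* Since $\Sigma_{p_t}\succeq\gamma\Sigma_\mu$, the Cauchy–Schwarz inequality gives $|\eta\hat\ell_t(w)|\le1$.
* We have $\mathbb E_t\sum_wp_t(w)\hat\ell_t(w)^2\le L^2\,\mathbb E_t[f(w_t)^\top\Sigma_{p_t}^{-1}f(w_t)]=L^2m$.

By the second property, the usual bound for exponential weights holds for each $u'\in N$:
$$\sum_t\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_t(u')\big)\le\frac{\ln|N|}\eta+\eta\sum_t\sum_wq_t(w)\hat\ell_t(w)^2.$$
Multiply by $1-\gamma$, use $(1-\gamma)q_t\le p_t$, and take expectations. Sampling from $\mu$ adds at most $2\gamma LT$, so
$$\mathbb E[\mathcal R_T(u')]\le\frac{Lm\ln|N|}\gamma+3\gamma LT\le4\gamma LT.$$
Passing from $u\in\mathcal W$ to the nearest $u'\in N$ costs at most $L$. ∎

### A.1 Details of Section 3.3

All our lower bounds share one setup. Let $k=d-1$ and write $w=(a,y)\in\mathbb R\times\mathbb R^k$. We work on $3\mathbb B$ and rescale at the end. Instances are indexed by $\theta\in[-k^{-1/2},k^{-1/2}]^k$, and we abbreviate $s=\langle\theta,y\rangle$. Thus $\|\theta\|\le1$ and $|s|\le3$.

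The demand $D_\theta=(D_\theta^a,D_\theta^y)$ is the same in each round, and is a polynomial in $\theta$ with coefficients continuous in $w$. The seller observes $x_t=D_\theta(w_t)+\xi_t$. All noise coordinates are independent. The first coordinate of $\xi_t$ has density $\nu(e)=\cos^2(\pi e/2)$ on $[-1,1]$, and the others have the same law scaled by $k^{-1/2}$. Hence $\|\xi_t\|\le\sqrt2$. The density $\nu$ is continuously differentiable on $\mathbb R$ and has Fisher information $\int(\nu')^2/\nu=\pi^2$. The scaled coordinates have Fisher information $k\pi^2$.

In every family below, bundles have norm at most $20$ and losses are $20$-Lipschitz. Replacing $D_\theta(w)$ by $D_\theta(3w)/20$ and $\xi_t$ by $\xi_t/20$ gives an instance on $\mathbb B$ with $L=1$. This divides comparators by $3$ and regret by $60$, and it multiplies asymmetry and smoothness by $3/20$.

When $D_\theta=-\nabla\phi_\theta$ with $\phi_\theta$ convex, the noisy bundles are themselves utility-maximizing. Indeed, $D_\theta(w)+\xi$ is an optimal purchase at markups $w$ for the valuation $U(x)=\min_{w'\in3\mathbb B}\{\phi_\theta(w')-\langle\xi,w'\rangle+\langle p_0+w',x\rangle\}$.

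**Lemma 3.** *Let $K\ge1$ and $c_K=1/(6K(18\pi)^2)$. Let $\varepsilon\in(0,1]$ and $\lambda\ge0$ satisfy $\lambda\varepsilon^3T\le c_K$ and $\varepsilon^2T\le c_Kk^2$. Suppose there are comparators $u_\theta\in3\mathbb B$ and functions $h_\theta\ge0$ such that, for all $\theta$ and $w\in3\mathbb B$,*
$$\ell_\theta(w)-\ell_\theta(u_\theta)\ge h_\theta(w)+\varepsilon\big(\tfrac12\|\theta\|^2-s\big),\tag{2}$$
$$\frac{\|\nabla_\theta D^a_\theta(w)\|^2}{k^2}+\frac{\|\nabla_\theta D^y_\theta(w)\|_F^2}{k}\le K\Big(\lambda\varepsilon^2\big(h_\theta(w)+\varepsilon\big)+\frac{\varepsilon^2}{k^2}\Big).\tag{3}$$
*Then every algorithm has $\mathbb E[\mathcal R_T(u_\theta)]\ge\varepsilon T/12$ for some $\theta$.*

**Proof.** Draw $\theta$ uniformly from the cube, so that $\mathbb E\|\theta\|^2=\frac13$. Let $\bar h=\mathbb E\sum_th_\theta(w_t)$. By (2), the average regret is at least
$$\bar h+\frac{\varepsilon T}6-\varepsilon\sum_t\mathbb E\langle\theta,y_t\rangle.\tag{4}$$
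If $\bar h\ge4\varepsilon T$, this is at least $\varepsilon T$, because $|s|\le3$. So assume $\bar h<4\varepsilon T$. Let $J$ be the expected sum over $t$ of the left side of (3) at $w_t$. Then
$$J\le K\big(5\lambda\varepsilon^3T+\varepsilon^2T/k^2\big)\le6Kc_K=(18\pi)^{-2}.$$

Given the algorithm's random seed, the likelihood of $(x_1,\dots,x_T)$ is the product of the noise densities at $x_t-D_\theta(w_t)$. It has bounded support and a bounded continuous derivative in $\theta$, which vanishes wherever the likelihood does. Let $S_j$ be the derivative of its logarithm with respect to $\theta_j$. Differentiating under the integral gives $\partial_{\theta_j}\mathbb E_\theta[y_{t,j}]=\mathbb E_\theta[y_{t,j}S_j]$.

The score $S_j$ has one term for each round and each noise coordinate. These terms are conditionally centered and therefore orthogonal, so
$$\sum_j\mathbb ES_j^2=\pi^2\,\mathbb E\sum_t\Big(\|\nabla_\theta D^a_\theta(w_t)\|^2+k\|\nabla_\theta D^y_\theta(w_t)\|_F^2\Big)=\pi^2k^2J.$$
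Integration by parts in $\theta_j$ gives
$$\mathbb E[\theta_jy_{t,j}]=\mathbb E\Big[\frac{1/k-\theta_j^2}{2}\,y_{t,j}S_j\Big]\le\frac1{2k}\sqrt{\mathbb Ey_{t,j}^2\;\mathbb ES_j^2}.$$
Summing over $j$, with the Cauchy–Schwarz inequality and $\|y_t\|\le3$, yields $\mathbb E\langle\theta,y_t\rangle\le\frac{3\pi}2\sqrt J\le\frac1{12}$. Thus (4) is at least $\varepsilon T/12$. ∎

**Proof of Theorem 3.** We apply Lemma 3 with $K=18$ to two families.

*A symmetric family.* Let $n=(1,-\varepsilon\theta)$ and $\tau=\langle n,w\rangle=a-\varepsilon s$. Take $b=(2,-\varepsilon\theta)$ and $B=nn^\top$. Then
$$D_\theta(w)=\big(2-\tau,\;\varepsilon(\tau-1)\theta\big),\qquad\ell_\theta(w)=(\tau-1)^2-1-\varepsilon s.$$
The last $k$ coordinates of the demand reveal nothing at the profitable scale $\tau=1$. Condition (2) holds with $h_\theta=(\tau-1)^2$ and $u_\theta=(1+\varepsilon\|\theta\|^2,\theta)$. Also
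$$\nabla_\theta D^a_\theta=\varepsilon y,\qquad\nabla_\theta D^y_\theta=\varepsilon(\tau-1)I-\varepsilon^2\theta y^\top.$$
The left side of (3) is therefore at most $9\varepsilon^2/k^2+2\varepsilon^2h_\theta+18\varepsilon^4$, so (3) holds with $\lambda=1$. Choosing $\varepsilon=c_K\min\{T^{-1/3},k/\sqrt T\}$ gives regret $\Omega(\min\{T^{2/3},k\sqrt T\})$.

*An asymmetric family.* For $\alpha>0$, take
$$D_\theta(w)=\big(2-a+\varepsilon s,\;-\tfrac{\varepsilon^2}4y\big).$$
Here $\|B-B^\top\|=\varepsilon\|\theta\|\le\varepsilon$, and
$$\langle w,Bw\rangle=a^2-\varepsilon as+\tfrac{\varepsilon^2}4\|y\|^2\ge\big(a-\tfrac{\varepsilon s}2\big)^2\ge0.$$
It follows that $\ell_\theta(w)\ge(a-\frac{\varepsilon s}2-1)^2-1-\varepsilon s$. For $u_\theta=(1,\theta)$ we have $\ell_\theta(u_\theta)\le-1-\frac\varepsilon2\|\theta\|^2$. So (2) holds with $h_\theta=0$. Since $D^y_\theta$ does not depend on $\theta$, (3) holds with $\lambda=0$. Choosing $\varepsilon=c_K\min\{\alpha,k/\sqrt T\}$ gives regret $\Omega(\min\{\alpha T,k\sqrt T\})$.

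Taking the larger of the two bounds and using $k\ge d/2$ completes the proof. ∎

**Proof of Corollary 1.** For (a), take the asymmetric family with $\alpha=1$ and replace $B$ by $(B+B^\top)/2$. This changes neither the loss nor the realized profit $-\ell_\theta(w_t)+\langle w_t,\xi_t\rangle$. An algorithm that sees only profits has the same regret on both families.

For (b), the symmetric family already has rank two. In the asymmetric family, replace $D^y_\theta$ by $-\frac{\varepsilon^2}4s\theta$. The demand then has rank two, $\langle w,Bw\rangle=(a-\varepsilon s/2)^2$, and (2) holds as before. Now $\nabla_\theta D^y_\theta=-\frac{\varepsilon^2}4(sI+\theta y^\top)$, so $\|\nabla_\theta D^y_\theta\|_F^2/k\le3\varepsilon^4$ and (3) holds with $\lambda=\varepsilon$. Choose $\varepsilon=c_K\min\{T^{-1/4},k/\sqrt T\}$. ∎

## B Details from Section 4

**Proof of Lemma 1.** We have $\ell_t(vz)/v=\langle z,\nabla\phi_t(vz)\rangle=\frac{\partial}{\partial v}\phi_t(vz)$. Integrating over $v$ gives the first identity. Differentiating that identity in $z$ and substituting $\nabla\phi_t=-D_t$ gives the second. ∎

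**Proof of Lemma 2.** In both cases $\|\partial\psi\|\le L/(2\delta)$ on $\mathcal Z$, so $\|g_t\|\le2L/\delta$. The surrogate $\bar\ell_t=\ell_t^\delta+\psi$ is convex, and by Lemma 1 the vector $\mathbb E_tg_t$ is a subgradient of it at $z_t$. Hence
$$\mathbb E\sum_t\big(\bar\ell_t(z_t)-\bar\ell_t(u')\big)\le\rho(u')\qquad\text{for all }u'\in\mathcal Z.\tag{5}$$
It remains to compare $\bar\ell_t$ with $\ell_t$.

*Lipschitz losses.* Since $|\ell_t(vz)|\le Lv\|z\|$,
$$\Big|\frac{\ell_t(vz)}v-\ell_t(z)\Big|\le|\ell_t(vz)|\,\Big|\frac1v-1\Big|+|\ell_t(vz)-\ell_t(z)|\le2L|v-1|\,\|z\|.$$
Averaging over $v$ gives $|\ell_t^\delta(z)-\ell_t(z)|\le\delta L\|z\|$. Therefore
$$\mathbb E_t\ell_t(w_t)\le\ell_t(z_t)+\delta L\|z_t\|\le\bar\ell_t(z_t).$$
Let $u'=u/(1+\delta)$. Convexity and $\ell_t(0)=0$ give $\ell_t(vu')\le\frac v{1+\delta}\ell_t(u)$ for $0\le v\le1+\delta$. So
$$\bar\ell_t(u')\le\frac{\ell_t(u)}{1+\delta}+2\delta L\|u\|\le\ell_t(u)+3\delta L\|u\|.$$
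Substituting both bounds into (5) proves the first claim.

*Smooth losses.* Fix $z\in\mathcal Z$ and write $f(v)=\ell_t(vz)=f(1)+f'(1)(v-1)+e(v)$. Convexity and smoothness give $0\le e(v)\le\frac\beta2\|z\|^2(v-1)^2$ on $[0,1+\delta]$. From $f(0)=0$ we get $f'(1)=f(1)+e(0)$, and hence
$$\frac{f(v)}v-f(1)=e(0)(v-1)+\frac{e(v)-e(0)(v-1)^2}{v}.$$
The first term averages to zero over $[1-\delta,1+\delta]$. The numerator of the second is a difference of two numbers in $[0,\frac\beta2\|z\|^2(v-1)^2]$, and $v\ge\frac12$. It follows that $|\ell_t^\delta(z)-\ell_t(z)|\le\frac13\beta\delta^2\|z\|^2$.

Since $\mathbb E_tv_t=1$, we conclude that
$$\mathbb E_t\ell_t(w_t)\le\ell_t(z_t)+\tfrac12\beta\delta^2\|z_t\|^2\le\bar\ell_t(z_t),\qquad\bar\ell_t(u)\le\ell_t(u)+2\beta\delta^2\|u\|^2.$$
Substituting into (5) with $u'=u$ proves the second claim. ∎

### B.1 Details of Section 4.1

**Proof of Theorems 4 and 5.** In both theorems $G\le\sqrt V=2L\sqrt T/\delta$. In Theorem 4, $\sqrt V=4LT^{3/4}$ and $3\delta LT=\frac32LT^{3/4}$. In Theorem 5, $\delta\le\frac12$ and $4\beta\delta^3=L/(2\sqrt T)\le L$, while
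$$\sqrt V=4(\beta L^2)^{1/3}T^{2/3},\qquad2\beta\delta^2T=\tfrac12(\beta L^2)^{1/3}T^{2/3}.$$
Insert these values into Lemma 2 and use $\|u\|\le1$. ∎

### B.2 Details of Section 4.2

**Proof of Theorem 6.** We use the setup of Appendix A.1. The idea is to make the demand depend on $\theta$ only in a narrow window of scales, on which the loss has high curvature.

*Construction.* Let $\omega=2\beta\ge2$ and $p=\omega(a-1)$. Define
$$H(a)=\frac1\omega\begin{cases}p^2/2,&|p|\le1,\\|p|-1/2,&|p|>1,\end{cases}\qquad\zeta(a)=\begin{cases}\frac{a-1}{a}(1-p^2)^4,&|p|\le1,\\0,&|p|>1.\end{cases}$$
On the window $|p|\le1$ we have $a\ge\frac12$. Moreover $(a\zeta(a))'=\kappa(p)$, where $\kappa(p)=(1-p^2)_+^3(1-9p^2)$. The function $\kappa$ is even and twice continuously differentiable, with $\kappa(0)=1$. Hence there is a universal $K_0\ge1$ such that
$$|\kappa|,\,|\kappa'|,\,|\kappa''|,\,|\zeta'|\le K_0,\qquad|1-\kappa(p)|\le K_0\min\{p^2,1\}.$$
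Since $\min\{p^2,1\}\le2\omega H(a)$ and $\zeta(a)^2\le4\min\{p^2,1\}/\omega^2$, we get
$$|1-\kappa(p)|\le2K_0\omega H(a),\qquad\zeta(a)^2\le4H(a)/\beta.\tag{6}$$

Let $\Phi$ be an antiderivative of $(H(a)-H(0))/a$, a continuous function that equals $-1$ near $0$. Put
$$\phi_\theta(w)=\Phi(a)+\frac\varepsilon4\|y\|^2-\varepsilon\zeta(a)s,\qquad D_\theta=-\nabla\phi_\theta.$$
The loss is
$$\ell_\theta(w)=\langle w,\nabla\phi_\theta(w)\rangle=H(a)-H(0)+\frac\varepsilon2\|y\|^2-\varepsilon\kappa(p)s.$$
Set $K=9K_0^2$ and $\varepsilon=c_K\min\{(\beta/T)^{1/3},k/\sqrt T\}$. Because $\beta\le T^{1/4}$, we have $\varepsilon\omega\le2c_K\le1/(12K_0^2)$.

*The instance is admissible.* The loss is continuously differentiable. Outside the window its Hessian is $\mathrm{diag}(0,\varepsilon I)$, and inside it is
$$\begin{pmatrix}\omega-\varepsilon\omega^2\kappa''(p)s&-\varepsilon\omega\kappa'(p)\theta^\top\\-\varepsilon\omega\kappa'(p)\theta&\varepsilon I\end{pmatrix}.$$
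On $3\mathbb B$, the top left entry lies in $[\omega/2,3\omega/2]$. The Schur complement of the block $\varepsilon I$ is at least $\omega/2-\varepsilon\omega^2K_0^2\ge0$. So $\ell_\theta$ is convex and $2\omega$-smooth, and it becomes $\beta$-smooth after rescaling.

The loss is also $2$-Lipschitz, because $|\partial_a\ell_\theta|\le1+3K_0\varepsilon\omega$ and $\|\nabla_y\ell_\theta\|\le(3+K_0)\varepsilon$. Finally,
$$\phi_\theta(w)-\phi_\theta(0)=\int_0^1\frac{\ell_\theta(vw)}v\,dv,$$
so $\phi_\theta$ is convex and $2$-Lipschitz as well. The demand is thus integrable, with $\|D_\theta\|\le2$.

*Applying Lemma 3.* Let $u_\theta=(1,\theta)$, which has norm at most $\sqrt2/3<\frac12$ after rescaling. Let $h_\theta=H/2$. By (6),
$$\ell_\theta(w)-\ell_\theta(u_\theta)\ge H(a)-3\varepsilon|1-\kappa(p)|+\varepsilon\big(\tfrac12\|\theta\|^2-s\big)\ge h_\theta(w)+\varepsilon\big(\tfrac12\|\theta\|^2-s\big),$$
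which is (2).

Next, $\nabla_\theta D^a_\theta=\varepsilon\zeta'(a)y$ and $\nabla_\theta D^y_\theta=\varepsilon\zeta(a)I$. By (6), the left side of (3) is at most $9K_0^2\varepsilon^2/k^2+8\varepsilon^2h_\theta/\beta$. So (3) holds with $\lambda=1/\beta$. Our choice of $\varepsilon$ meets both numerical conditions of Lemma 3, which gives regret at least
$$\frac{\varepsilon T}{12}=\Omega\big(\min\{\beta^{1/3}T^{2/3},\,d\sqrt T\}\big).\qquad∎$$
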